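\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\q}{\mathord{?}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calM}{\mathcal{M}}

\title{Under ETH, Uncertainty Reduction by Delegation\\
Is Doubly Exponential in the Number of Issues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A community of $n$ agents decides $m$ binary issues by majority, and each agent may be uncertain about some of the issues. Alouf-Heffetz et al.\ (IJCAI 2022) proposed three ways to guarantee the outcomes that an informed majority would choose: educating agents, removing agents, and arranging delegations. They showed that all three problems are fixed-parameter tractable in $m$. We determine how far their result on delegation can be improved, up to a factor $m$ in the exponent. Assuming the Exponential Time Hypothesis (ETH), the problem cannot be solved in time $2^{o(m2^m)}\poly(n)$, and we solve it in time $2^{O(m^22^m)}\poly(n)$. Both results come from a bound of $\Theta(m2^m)$ on the worst-case number of agents who must receive the first delegation of a chain. Under ETH, doubly exponential time is needed even if each agent is uncertain about at most three issues. With at most two, the dependence on $m$ drops to $2^{\poly(m)}$, as it does for education and removal.
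\end{abstract}

\section{Introduction}

A housing cooperative has a handful of motions on its agenda, and most members have studied only some of them. The secretary wants each motion to be decided as it would be if everyone were informed, so she suggests who should hand their vote to whom. A group of new tenants trusts nobody but the caretaker. The caretaker would follow either the treasurer, who is with the informed majority on the budget, or the architect, who is with it on the roof. Both motions need more votes, and the secretary would like to send half of the tenants each way. She cannot: once their votes reach the caretaker, they move as a block.

Alouf-Heffetz, Bulteau, Elkind, Talmon and Teh~\cite{source} formalized the secretary's task as \textsc{Constrained Liquid Democracy} (CLD). In their model, an agent is willing to delegate to any agent who is certain about more issues and does not visibly disagree with her. They studied CLD together with the \textsc{Educating Agents Problem} (EAP) and the \textsc{Denying Access Problem} (DAP), and obtained the same classification for all three. In particular, each is NP-complete, and each is fixed-parameter tractable in the number of issues $m$.

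Their algorithm for CLD groups the agents into $3^m$ types and solves an integer linear program (ILP) with a variable for each path of types, so its running time bound is doubly exponential in $m$. In voting problems, such bounds have often turned out to be artifacts of the method. We show that for delegation, under ETH, a doubly exponential dependence is unavoidable. We also show that it is governed by the $2^m$ complete ballots, and not by the $3^m$ types.

\subsection{Our Contribution}

Our main result is that, under ETH, CLD has no algorithm with running time $2^{o(m2^m)}\poly(n)$ (Theorem~\ref{thm:main}). That reduction uses very large electorates and very uncertain agents. A second reduction gives up a factor $m^2$ in the exponent and needs neither: under ETH, time $2^{o(2^m/m)}$ is impossible even if $n\le m4^m$ and each agent is uncertain about at most three issues (Theorem~\ref{thm:three}).

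The main lower bound is nearly tight, as we solve CLD in time $2^{O(m^22^m)}\poly(n)$ (Theorem~\ref{thm:alg}). The algorithm rests on an unconditional fact: delegations can always be rearranged, without changing the tally, so that fewer than $(m+1)2^m$ agents receive the first delegation of a chain. This bound is optimal up to a constant factor (Theorem~\ref{thm:contacts}).

Finally, we observe that time $2^{\poly(m)}\poly(n)$ suffices for EAP, for DAP, and for CLD when each agent is uncertain about at most two issues or the instance is one-dimensional (Section~\ref{sec:easy}). Thus, under ETH, delegation is much harder than the other two tools, and the number three in Theorem~\ref{thm:three} cannot be lowered.

\subsection{Related Work}

To our knowledge, the best previous bounds for CLD are those of~\cite{source}: the ILP above, and an NP-hardness reduction that excludes time $2^{o(m)}\poly(n)$ under ETH. Later work on delegation with incomplete ballots~\cite{amanatidis,dargaj} asks which ballots the representatives should advertise, and does not involve chains of delegations. G\"olz et al.~\cite{golz} relate transitive delegation to confluent flows, in a model where the delegation network is an arbitrary graph. In CLD the network is determined by the agents' opinions.

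Bredereck et al.~\cite{nine} posed the challenge of improving on ILP-based algorithms for voting problems. Knop, Kouteck\'y and Mnich~\cite{kkm} replaced doubly exponential bounds by $2^{\poly(m)}$ for several such problems, and suggested that this should usually be possible unless the ILP has large coefficients or exponentially many global constraints. Doubly exponential ETH lower bounds are known for, e.g., edge clique cover~\cite{cygan}, metric graph problems~\cite{foucaud}, and high-multiplicity bin packing~\cite{jop}.

Our proofs use several known ideas. Balancing agents and even subdivisions of vertex cover instances appear in~\cite{source}. Proposition~\ref{prop:packing} is an elementary relative of the lower bounds for bin packing with few bins by Jansen et al.~\cite{jkms} and by Bringmann, D\"urr and W\k{e}grzycki~\cite{bdw}; we prove it only to have the exact form that we need. Bene\v{s} networks have been used before in ETH lower bounds (see, e.g.,~\cite{curticapean}). Our algorithm uses color coding~\cite{ayz} and the usual cycle cancellation for transportation problems.

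\section{Preliminaries}

We recall the model of~\cite{source} in geometric terms. We write $[k]=\{1,\dots,k\}$, $e_j$ for the $j$-th unit vector, and $|x|$ for the number of ones in a binary string $x$.

\paragraph{Voting instances}
An instance consists of a set $P$ of $m$ proposals (issues) and a set $N$ of $n$ agents. For each agent $a$, it specifies the proposals that benefit her and the proposals about which she is uncertain. The \emph{type} of $a$ is a string in $\{0,1,\q\}^P$. Its entry at $p$ is $\q$ if $a$ is uncertain about $p$; otherwise it is $1$ if $p$ benefits her and $0$ if not. We identify the type with the subcube $Q(a)\subseteq\{0,1\}^P$ obtained by filling in the question marks in all possible ways. Its dimension $d(a)$ is the number of question marks.

\paragraph{Delegations}
Agent $a$ is \emph{willing to delegate} to agent $b$ if
\[
Q(a)\cap Q(b)\neq\varnothing\qquad\text{and}\qquad d(b)<d(a).
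\]
In a \emph{delegation graph} $\calD$, each agent has at most one outgoing arc, which leads to an agent to whom she is willing to delegate. Such a graph is acyclic. The sink $s(a)$ reachable from $a$ is her \emph{guru}, and votes in her place. We call an agent a \emph{proxy} if she has an incoming arc, and a \emph{leaf} otherwise. A proxy with an incoming arc from a leaf is a \emph{contact}.

\begin{example}
Consider two experts of types $00010$ and $00001$, a selector of type $000\q\q$, and several followers of type $\q\q\q00$. The selector is willing to delegate to either expert. The followers disagree with both experts, and are willing to delegate only to the selector. If they do so, she becomes a contact, and they all get the same guru. Their votes cannot be divided between the experts.
\end{example}

\paragraph{Secured proposals}
A proposal is \emph{tied} if it benefits exactly $n/2$ agents. Otherwise, its \emph{correct outcome} is $1$ if it benefits a majority and $0$ if not. The \emph{score} $c(a)\in\{0,1\}^P$ has a $1$ at $p$ if and only if $p$ is untied and the entry of $a$'s type at $p$ is the correct outcome. The \emph{tally} of $\calD$ is $\sum_{a\in N}c(s(a))$. We say that $\calD$ \emph{secures} $p$ if $p$ is tied or the tally exceeds $n/2$ at $p$. This is the condition of~\cite{source} that every possible outcome for $p$ is correct.

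\begin{tcolorbox}
\textsc{Constrained Liquid Democracy (CLD)}:\\
\textbf{Input}: A voting instance and an integer $\lambda$.\\
\textbf{Question}: Does some delegation graph secure at least $\lambda$ proposals?
\end{tcolorbox}

\noindent In EAP and DAP there are no delegations. In EAP we may make up to $\kappa$ agents certain about everything. In DAP we may remove up to $\kappa$ agents, after which an untied proposal needs a strict majority of the remaining agents to be certain supporters of its original correct outcome.

\paragraph{The Exponential Time Hypothesis}
We use the following standard consequence of ETH~\cite{ipz,tovey,js}. There is an $\varepsilon>0$ such that neither of these problems can be solved in time $O(2^{\varepsilon\nu})$:
\begin{itemize}
\item \textsc{Sparse SAT}: satisfiability of a CNF formula with $\nu$ variables, in which each clause has one to three literals and each variable occurs at most three times;
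\item \textsc{Vertex Cover} on graphs with $\nu$ vertices and maximum degree at most three.
\end{itemize}

\section{Intractability Results}

Both of our reductions go through an intermediate problem. A \emph{quota instance} consists of $n_0\ge1$ agents with types over $q\ge5$ proposals, and a quota $\theta_p\in\{0,\dots,n_0\}$ for each proposal $p$. A delegation graph \emph{meets the quotas} if, for each $p$, at least $\theta_p$ agents have a guru whose type has a $1$ at $p$.

\begin{proposition}\label{prop:quota}
In polynomial time, a quota instance can be extended to a voting instance by adding one proposal, about which everyone is certain, and $qn_0$ agents, each uncertain about one proposal. The possible delegation arcs are unchanged, and a delegation graph secures all proposals if and only if it meets the quotas.
\end{proposition}

\begin{proof}
The old agents have $0$ at the new proposal $p_0$, and the new agents have $1$. Where an old agent is uncertain, we decide arbitrarily whether she benefits. For each old proposal $p$, we add a group of $n_0$ agents who benefit from $p$ and are uncertain about $p$ only. The new agents all have the same dimension and disagree with the old agents on $p_0$, so they take part in no delegations.

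Let $\mu=\lfloor(q+1)n_0/2\rfloor+1$ be the size of a strict majority. Since $q\ge5$, we have $n_0<\mu\le(q-1)n_0$. For each old proposal $p$, among the $(q-1)n_0$ new agents outside its group, we give a $1$ at $p$ to exactly $\mu-\theta_p$ agents and a $0$ to the others. Then $p$ benefits at least $\mu-\theta_p+n_0\ge\mu$ agents. Hence its correct outcome is $1$, and it is secured exactly when its quota is met. Proposal $p_0$ is always secured.
\end{proof}

\subsection{Unrestricted Uncertainty}

\begin{theorem}\label{thm:main}
Unless ETH fails, {\sc CLD} cannot be solved in time $2^{o(m2^m)}\poly(n)$, even for $\lambda=m$.
\end{theorem}

We reduce via the following problem, which we call \textsc{Packing}. There are $k$ bins with nonnegative integer targets $T_1,\dots,T_k$, and $L$ items with positive integer weights $w_1,\dots,w_L$, where $\sum_jT_j=\sum_iw_i=:W$. Each item has two distinct allowed bins. The question is whether each item can be put in an allowed bin so that every bin $j$ gets load exactly $T_j$.

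\begin{proposition}\label{prop:packing}
Fix $b\ge1$. An instance of {\sc Sparse SAT} with $\nu\ge b$ variables can be transformed in polynomial time into an equivalent instance of {\sc Packing} (with numbers in binary) such that $k=2b+1$, $L\le26\nu$, and $W\le26\nu\cdot10^{32\nu/b}$.
\end{proposition}

\begin{proof}
Form a bipartite multigraph whose nodes are the variables and the at most $3\nu$ clauses, with an edge for each occurrence. A variable has two \emph{options}: the set of its positive occurrences and the set of its negative occurrences. The options of a clause are the proper subsets of its edges. The formula is satisfiable if and only if
\begin{quote}
$(*)$ each node can pick an option so that every edge lies in the option picked by exactly one of its endpoints.
\end{quote}
Indeed, a variable picks its true occurrences, and a clause picks its false ones.

Spread the variables evenly over $b$ bins and the clauses over $b$ other bins; the last bin is \emph{spare}. A node \emph{touches} its bin, and an edge touches the bins of its two endpoints. Each bin is touched by at most $4\lceil3\nu/b\rceil\le16\nu/b$ objects (nodes and edges). Hence we can greedily give each object $o$ an integer position $0\le\delta(o)\le32\nu/b-1$ so that objects touching a common bin have different positions.

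For each edge $f$, create an item of weight $10^{\delta(f)}$, allowed in the two bins that $f$ touches. For each node $v$ and each of its options $O$, create an item of weight $10^{\delta(v)}+\sum_{f\in O}10^{\delta(f)}$, allowed in the bin of $v$ and in the spare bin. There are at most $3\nu+2\nu+21\nu$ items, each of weight less than $10^{32\nu/b}$. The target of a non-spare bin is the sum of $10^{\delta(o)}$ over the objects $o$ that touch it. The target of the spare bin is the remaining weight. It is nonnegative, since each node contributes to at least one item and each edge to at least two.

Among the items allowed in a given non-spare bin, at most eight have a $1$ in any given decimal position, so there are no carries. The targets are therefore met if and only if two conditions hold. First, each node has exactly one of its items in its bin; this picks an option. Second, for each edge $f$ and each endpoint $v$ of $f$, the item of $f$ is in the bin of $v$ exactly when $f$ is not in the option picked by $v$. As the item of $f$ goes to exactly one of its two bins, this can be arranged if and only if $(*)$ holds.
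\end{proof}

We will represent an item of weight $w$ by a selector with $w-1$ followers. If each item had a point of the cube to itself, there would be room for only $O(2^m)$ items. To fit $\Omega(m2^m)$ items, we let their subcubes overlap. This creates unintended delegations, and we arrange for each of them to decrease a linear function that the quotas do not allow to decrease.

\begin{proposition}\label{prop:slots}
Let $r=32u$ for an integer $u\ge16$. In time $2^r\poly(r)$ one can construct a linear function $\val$ on $\{0,1\}^r$ with positive coefficients and at least $r2^r/64$ \emph{slots}, where slot $i$ consists of a level $\ell_i\in[u]$, subcubes $F_i,S_i\subseteq\{0,1\}^r$, and a point $y_i\in S_i$, such that:
\begin{enumerate}
\item[(a)] $\dim S_i=2u+2\ell_i$, $\dim F_i=2u+2\ell_i+3$, and $F_i\cap S_i\ne\varnothing$;
\item[(b)] $y_i$ maximizes $\val$ over $S_i$;
\item[(c)] if $\ell_{i'}<\ell_i$, then $\val(y_{i'})<\val(y_i)$;
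\item[(d)] if $i'\ne i$, $\ell_{i'}=\ell_i$, and $F_i\cap S_{i'}\ne\varnothing$, then $\val(y_{i'})<\val(y_i)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Split the coordinates into blocks $A$ and $B$ of size $16u$, and put $\val(y)=r|y_A|+|y|$. Let $X$ be the set of points that have between $7u$ and $9u$ ones in each block. By Chebyshev's inequality, a random point violates this condition in a given block with probability at most $4u/u^2\le1/4$. Thus $|X|\ge2^{r-1}$. We create a slot for each pair $i=(x,\ell)\in X\times[u]$, with $\ell_i=\ell$. This gives at least $u2^{r-1}=r2^r/64$ slots.

Obtain $y_i$ from $x$ by turning zeros into ones so that
\[
|(y_i)_A|=9u+\ell\qquad\text{and}\qquad|y_i|=|x|+2u+2\ell.
\]
This takes between $\ell$ and $2u+\ell\le3u$ changes in each block, and each block has at least $7u$ zeros. Let $S_i=\{z:x\le z\le y_i\}$, in the coordinatewise order. Obtain $F_i$ from $x$ by replacing $2u+2\ell+3$ of its at least $14u$ ones with question marks. Both subcubes contain $x$, so (a) and (b) hold.

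We have $\val(y_i)=r(9u+\ell)+|y_i|$ and $1\le|y_i|\le r$, which gives (c). For (d), let $i'=(x',\ell)$ with $x'\ne x$, and let $z\in F_i\cap S_{i'}$. Then $x'\le z\le x$. Hence $|x'|<|x|$, so $|y_{i'}|<|y_i|$ and $\val(y_{i'})<\val(y_i)$.
\end{proof}

Now take an instance of \textsc{Packing} with $L\le r2^r/64$, and give each item $i$ its own slot, also denoted by $i$. We build a quota instance with $r$ \emph{address} proposals followed by $k$ \emph{bin} proposals. For an item $i$ with allowed bins $j$ and $j'$, we create:
\begin{itemize}
\item two \emph{experts}, of types $(y_i,e_j)$ and $(y_i,e_{j'})$;
\item one \emph{selector}, of type $(S_i,z_i)$, where $z_i$ has $\q$ at $j$ and $j'$ and $0$ elsewhere;
\item $w_i-1$ \emph{followers}, of type $(F_i,0^k)$.
\end{itemize}
There are $n_0=W+2L$ agents. The vector of address quotas is $\sum_i(w_i+2)y_i$. The quota of bin proposal $j$ is $T_j$ plus the number of experts whose type ends in $e_j$.

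\begin{proposition}\label{prop:sim}
These quotas can be met if and only if the {\sc Packing} instance is a yes-instance. In every delegation graph that meets them, each follower delegates to the selector of her own item, and each selector delegates to an expert.
\end{proposition}

\begin{proof}
Given a packing, let the followers of each item $i$ delegate to its selector, which is possible by (a). Let the selector delegate to the expert $(y_i,e_j)$, where $j$ is the bin of $i$. All quotas are met with equality.

Conversely, suppose that $\calD$ meets the quotas. The bin quotas sum to $n_0$. An expert has a $1$ at exactly one bin proposal, and the other agents have a $1$ at none. Hence every guru is an expert, and the bin quotas are met with equality.

Define the \emph{value} of an agent $a$ of item $i$ as $v(a)=\val(y_i)$. The value of an expert is $\val$ of her address. So adding up the address quotas, weighted by the coefficients of $\val$, gives
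\begin{equation}\label{eq:value}
\sum_a v(s(a))\ \ge\ \sum_i(w_i+2)\val(y_i)\ =\ \sum_a v(a).
\end{equation}

Consider an arc from an agent of item $i$ to an agent of item $i'$. If its head is an expert, then its tail is a selector, since followers disagree with every expert on a bin proposal. Then $y_{i'}\in S_i$, and by (b) the value does not increase along the arc. Otherwise, neither end is an expert. At level $\ell$, selectors have dimension $2u+2\ell+2$ and followers have dimension $2u+2\ell+3$. So either $\ell_{i'}<\ell_i$, or the arc leads from a follower to a selector of the same level and $F_i\cap S_{i'}\ne\varnothing$. By (c) and (d), the value strictly decreases, unless the arc leads from a follower to her own selector.

It follows that $v(s(a))\le v(a)$ for all $a$, and by~\eqref{eq:value} no arc of $\calD$ decreases the value. Since all non-experts delegate, the second claim follows. In particular, the $w_i$ non-experts of item $i$ share a guru, who is an expert compatible with the selector. The guru's type thus ends in $e_j$ for a bin $j$ allowed for $i$; put the item in that bin. As the bin quotas are met with equality, each bin $j$ gets load $T_j$.
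\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that such an algorithm exists, and let $b$ be a constant to be chosen. Given an instance of \textsc{Sparse SAT} with $\nu\ge b$ variables, take the least $r=32u$ with $u\ge16$ and $r2^r/64\ge26\nu$. Then $r2^r=O(\nu)$. Propositions~\ref{prop:quota}--\ref{prop:sim} give an equivalent instance of CLD with $\lambda=m=r+2b+2$ and $n=m(W+2L)\le3mW$.

For fixed $b$ we have $m2^m=O(\nu)$. Building and solving the instance therefore takes time $2^{o(\nu)}W^\gamma$, for a constant $\gamma$ that does not depend on $b$. Choose $b$ so that $10^{32\gamma/b}\le2^{\varepsilon/2}$. The total time is then $2^{\varepsilon\nu/2+o(\nu)}$, contradicting ETH.
\end{proof}

\subsection{Three Uncertain Proposals per Agent}

In the reduction above, $n$ is doubly exponential in $m$. It therefore leaves open the possibility of running times such as $n^{O(m)}$. Our next result excludes these as well.

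\begin{theorem}\label{thm:three}
Unless ETH fails, {\sc CLD} cannot be solved in time $2^{o(2^m/m)}$, even if $\lambda=m$, $n\le m4^m$, and each agent is uncertain about at most three proposals.
\end{theorem}

We first draw a subdivided graph in a small cube. The \emph{span} of two points is the smallest subcube that contains both.

\begin{proposition}\label{prop:draw}
Let $G=(V,E)$ have $\nu\ge2$ vertices and maximum degree at most three. In polynomial time one can find an even number $\sigma$, a number $r\ge\log_2\nu$ with $2^r=O(\nu\log\nu)$, and the following drawing of the graph $G'$ obtained by inserting $\sigma$ vertices into each edge of $G$. The vertices of $G'$ are distinct points of $\{0,1\}^r$, and the span of the endpoints of each edge has dimension at most three and contains no other vertex.
\end{proposition}

\begin{proof}
Let $k=\lceil\log_2\nu\rceil$ and view $V$ as a subset of $\{0,1\}^k$. Let $\rho$ be least with $\sigma:=2^\rho-2\ge6k+1$. Orient the edges arbitrarily, and split them greedily into five matchings.

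\emph{Routing a matching.} Extend the map from tails to heads to a permutation $\pi$ of $\{0,1\}^k$. By the rearrangeability of the Bene\v{s} network~\cite{benes,waksman}, we can find in time $\poly(2^k)$ permutations $\mathrm{id}=\pi_0,\pi_1,\dots,\pi_{2k}=\pi$ and coordinates $j_1,\dots,j_{2k}$ such that $\pi_{i-1}(w)$ and $\pi_i(w)$ agree outside coordinate $j_i$, for all $i$ and $w$. For each $w$, define a walk in $\{0,1\}^{k+1}$ whose $i$-th round has three steps,
\[
(\pi_{i-1}(w),0)\to(\pi_{i-1}(w),\xi)\to(\pi_i(w),\xi)\to(\pi_i(w),0),
\]
where $\xi$ is bit $j_i$ of $\pi_{i-1}(w)$. Add idle steps at the end so that the walk has $\sigma$ positions. It leads from $(w,0)$ to $(\pi(w),0)$, and each step changes at most one bit.

During any one step, the walks of different $w$ occupy disjoint sets of points. Indeed, from either end of the first step of round $i$ we can read off $\pi_{i-1}(w)$. From either end of the second step, we recover $\pi_{i-1}(w)$ by overwriting bit $j_i$ with the last bit. From either end of the third step we can read off $\pi_i(w)$, and during an idle step we can read off $\pi(w)$.

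\emph{A clock.} Let $g_0=0,g_1,\dots,g_{2^\rho-1}$ be the reflected Gray code on $\rho$ bits. Cyclically consecutive words differ in one bit, and the span of $g_1$ and $g_3$ is $\{g_0,g_1,g_2,g_3\}$. Delete $g_0$ and $g_2$, and call the remaining words $h_1,\dots,h_\sigma$, in order. The \emph{clock points} in $\{0,1\}^{5+\rho}$ are $0$ and the points $(e_j,h_t)$ for $j\in[5]$, $t\in[\sigma]$. In each cyclic sequence $0,(e_j,h_1),\dots,(e_j,h_\sigma)$, consecutive points differ in at most two bits, and their span contains no other clock point.

\emph{The drawing.} Let $r=(5+\rho)+(k+1)$. Place $v\in V$ at clock point $0$ followed by $(v,0)$. For an edge of matching $j$ with tail $w$, place its $t$-th new vertex at clock point $(e_j,h_t)$ followed by the $t$-th position of the walk of $w$ for that matching. These points are distinct, and adjacent vertices differ in at most three bits.

A vertex in the span of an edge of $G'$ must have the same clock point as one of the endpoints. If both endpoints are new vertices, it must also lie on the same walk, by the disjointness shown above, and so it is an endpoint. If one endpoint is in $V$, then the last $k+1$ bits are constant on the span, and the same conclusion follows.
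\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $(G,\kappa)$ be an instance of \textsc{Vertex Cover} with maximum degree at most three and $\kappa\le\nu$. Let $G'=(X,E')$, with $X\subseteq\{0,1\}^r$, be given by Proposition~\ref{prop:draw}, and put $M=|E'|$. Inserting two vertices into an edge raises the vertex cover number by exactly one. So $(G,\kappa)$ is a yes-instance if and only if $G'$ has a vertex cover of size exactly $\kappa'=\kappa+\sigma|E|/2\le|X|$.

Our quota instance has $r$ address proposals, three padding proposals, and two proposals $\alpha$ and $\beta$. Its agents are:
\begin{itemize}
\item for each $x\in X$, two experts $(x,000,10)$ and $(x,000,01)$, a selector $(x,000,\q\q)$, and $M$ followers $(x,\q\q\q,00)$;
\item for each $xy\in E'$, an \emph{edge agent} $(C,z,00)$, where $C$ is the span of $x$ and $y$, and $z\in\{0,\q\}^3$ is chosen so that she has dimension exactly three.
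\end{itemize}
A selector is willing to delegate exactly to her two experts. Followers and edge agents all have dimension three, and they disagree with all experts. So a follower is willing to delegate exactly to her own selector, and the agent of edge $xy$ exactly to the selectors of $x$ and $y$. We set
\[
\theta_\alpha=|X|+\kappa'(M+1)+M,\qquad\theta_\beta=|X|+(|X|-\kappa')(M+1),
\]
and all other quotas to $0$. Note that $\theta_\alpha+\theta_\beta$ equals the number of agents $n_0$.

Given a vertex cover $Y$ of size $\kappa'$, let the selectors in $Y$ delegate to their experts who approve $\alpha$, and the other selectors to their experts who approve $\beta$. Let each follower delegate to her selector, and each edge agent to a selector in $Y$. This meets the quotas.

Conversely, suppose that the quotas are met. Then every guru is an expert, and both $\theta_\alpha$ and $\theta_\beta$ are met with equality. Let $Y$ be the set of vertices whose selector has a guru approving $\alpha$, and let $M'$ be the number of edge agents with such a guru. Then
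\[
|Y|(M+1)+M'=\kappa'(M+1)+M.
\]
As $0\le M'\le M$, we get $|Y|=\kappa'$ and $M'=M$. So every edge agent delegates to a selector in $Y$, and $Y$ is a vertex cover.

Proposition~\ref{prop:quota} now gives an equivalent instance of CLD with $\lambda=m=r+6$ in which all dimensions are at most three. Since $M\le\frac32|X|$, we have $n=mn_0\le6m|X|^2\le m4^m$. The construction takes polynomial time, and $2^m/m=O(\nu)$. An algorithm as in the statement would thus solve \textsc{Vertex Cover} in time $2^{o(\nu)}$.
\end{proof}

\section{Fixed-Parameter Tractability in $m$}

Since there are $3^m$ types, one might expect a lower bound close to $2^{3^m}$. We now show that Theorem~\ref{thm:main} cannot be strengthened by more than a factor $m$ in the exponent. The reason is that every delegation is witnessed by one of only $2^m$ complete ballots.

\begin{theorem}\label{thm:contacts}
For every delegation graph there is one with the same tally and fewer than $(m+1)2^m$ contacts. Conversely, for every sufficiently large $m$ there is an instance in which all proposals can be secured, but only with $\Omega(m2^m)$ contacts.
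\end{theorem}

\begin{proof}
Among the graphs with the given tally, let $\calD$ have the fewest proxies, and let $B$ be its set of proxies. For each leaf $a$ who delegates, say to $b$, pick a point $x\in Q(a)\cap Q(b)$, and call $(x,d(a))$ the \emph{hub} of $a$. There are at most $m2^m$ hubs. Every leaf with the same hub as $a$ is also willing to delegate to $b$.

For a hub $\eta$ and a vector $c\in\{0,1\}^m$, let $f(\eta,c)$ be the number of delegating leaves with hub $\eta$ whose guru has score $c$. If $f(\eta,c)>0$, fix an agent $b(\eta,c)\in B$ to whom one of these leaves delegates. View the support of $f$ as a bipartite graph between hubs and vectors. While it contains a cycle, alternately add and subtract $1$ along the cycle, and repeat until some entry becomes zero. We end with a nonnegative integer function $f'$ that has the same row and column sums as $f$, and whose support is a forest contained in the support of $f$. This forest has fewer than $m2^m+2^m$ edges.

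Redirect the delegating leaves so that $f'(\eta,c)$ of those with hub $\eta$ delegate to $b(\eta,c)$. The row sums make this possible. The gurus of all other agents stay the same, so the column sums show that the tally is unchanged. All proxies of the new graph lie in $B$, and by minimality they are exactly the agents in $B$. Hence the leaves are the same as before, and every contact is of the form $b(\eta,c)$ with $f'(\eta,c)>0$. This proves the first claim.

For the second claim, write $m=r+k+1$ with $r=32u$, $u\ge16$, and $2\le k\le33$. Take $L=r2^r/64=\Omega(m2^m)$ items of weight $2$, all allowed in bins $1$ and $2$, with $T_1=2L$ and all other targets $0$. Apply Propositions~\ref{prop:sim} and~\ref{prop:quota}. All proposals can be secured, and in every graph that secures them each follower is a leaf who delegates to her own selector. So all $L$ selectors are contacts.
\end{proof}

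\begin{theorem}\label{thm:alg}
{\sc CLD} can be solved in time $2^{O(m^22^m)}\poly(n)$.
\end{theorem}

\begin{proof}
Let $K=m(m+1)2^m$. Form a \emph{pool} $R\subseteq N$ by taking $K$ agents of each type, or all of them if there are fewer. Then $|R|\le K3^m=2^{O(m)}$.

\emph{Skeletons.} A \emph{skeleton} is an acyclic digraph $H$ with outdegrees at most one on a set $Z\subseteq R$ with $|Z|\le3(m+1)2^m$. There are $2^{O(m^22^m)}$ skeletons. For $z\in Z$, let $\chi(z)$ be the score of the sink of $H$ reachable from $z$. The \emph{menu} of an agent $a\notin Z$ is
\[
\calM(a)=\{c(a)\}\cup\{\chi(z):z\in Z,\ a\text{ is willing to delegate to }z\}.
\]
A \emph{completion} of $H$ replaces each arc $(z,z')$ by a path of permitted delegations from $z$ to $z'$. The interiors of these paths must be pairwise disjoint subsets of $R\setminus Z$, of total size at most $K$. Each $z\in Z$ \emph{contributes} $\chi(z)$, and so does each interior agent of the path that leaves $z$. For every other agent, the completion chooses a vector from her menu as her contribution.

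Every completion yields a delegation graph whose tally is the sum of the contributions. We claim that, conversely, every attainable tally arises in this way. By Theorem~\ref{thm:contacts}, it is attained by a graph with fewer than $(m+1)2^m$ contacts. Each proxy lies on the path from some contact to her guru. A contact has dimension at most $m-1$, so such a path has at most $m$ agents, and there are at most $K$ proxies. Agents of the same type are interchangeable, so we may assume that all proxies lie in $R$.

Consider the forest induced by the proxies. Let $Z$ consist of the contacts, the sinks of this forest, and its vertices of indegree at least two. Each of the last two sets is at most as large as the set of sources, and every source is a contact. Thus $|Z|\le3(m+1)2^m$. Each proxy outside $Z$ has exactly one incoming arc, which comes from a proxy, and one outgoing arc. Suppressing these proxies gives a skeleton. Every leaf either keeps her vote or delegates to an agent in $Z$, so the graph is a completion of this skeleton. This proves the claim.

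It remains to decide, for a fixed skeleton, whether some completion secures $\lambda$ proposals. The choices made inside and outside the pool are independent, and we treat them separately.

\emph{Agents in the pool.} We compute all possible total contributions of $R$. These lie in the box $\{0,\dots,|R|\}^m$, which has $2^{O(m^2)}$ points. For $Y\subseteq R\setminus Z$, let $\Sigma(Y)$ be the set of sums obtained by choosing one vector from the menu of each agent in $Y$. It can be computed in time $2^{O(m^2)}$ by adding one agent at a time.

By~\cite{ayz,nss}, in time $2^{O(K)}\poly(|R|)$ one can list a family of maps $R\to[K]$ such that every set of at most $K$ agents is mapped injectively by one of them. For each map in the family, let $C_1,\dots,C_K$ be its color classes within $R\setminus Z$. We trace the paths one after another, in a fixed order of the arcs of $H$. A \emph{state} records the current arc $(z,z')$, the current agent $a$, the set $J\subseteq[K]$ of colors used so far, and a vector in the box. Initially, $a$ is the tail of the first arc, $J=\varnothing$, and the vector is $\sum_{z\in Z}\chi(z)$. There are two kinds of moves.
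\begin{itemize}
\item If $a$ is willing to delegate to $z'$, we may finish this path and go to the tail of the next arc.
\item If $a$ is willing to delegate to some $a'\in C_j$ with $j\notin J$, we may go to $a'$, put $j$ in $J$, and add to the vector both $\chi(z)$ and any element of $\Sigma(C_j\setminus\{a'\})$.
\end{itemize}
When no arc remains, we add any element of $\Sigma(\bigcup_{j\notin J}C_j)$. The final vectors are exactly the total contributions of $R$ in completions whose interior agents have distinct colors. There are $2^{K+O(m^2)}$ states. Searching them for every map in the family gives all possible total contributions of $R$ in time $2^{O(K)}$.

\emph{Agents outside the pool.} Fix such a contribution $v$ and a set $P'$ of $\lambda$ proposals. For each $c\in\{0,1\}^m$, let the integer variable $y_c\ge0$ count the agents outside $R$ who contribute $c$. By Hall's theorem, these numbers can be realized if and only if
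\[
\sum_cy_c=|N\setminus R|\qquad\text{and}\qquad
\sum_{c\in C}y_c\ge|\{a\notin R:\calM(a)\subseteq C\}|\quad\text{for all }C\subseteq\{0,1\}^m.
\]
We add the constraint $v_p+\sum_cy_cc_p\ge\lfloor n/2\rfloor+1$ for each untied $p\in P'$. Feasibility of an ILP with $k$ variables can be decided in time $k^{O(k)}$ times a polynomial in its size~\cite{kannan}. Ours has $2^m$ variables and $O(2^{2^m})$ constraints, so this takes time $2^{O(m2^m)}\poly(n)$.

Trying all skeletons, all $v$, and all $P'$ gives the stated bound.
\end{proof}

\section{Cases without the Double Exponential}\label{sec:easy}

We finish by marking the limits of our lower bounds. The first result is a routine application of~\cite{kkm}.

\begin{proposition}
{\sc EAP} and {\sc DAP} can be solved in time $2^{O(m^2\log m)}\poly(n)$. So can {\sc CLD}, if each agent is uncertain about at most two proposals.
\end{proposition}

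\begin{proof}
Let $D$ be a $k\times t$ matrix with entries in $\{0,1,2\}$. By~\cite[Theorem~3]{kkm}, one can decide in time $t^{O(k)}k^{O(k^2)}$ times a polynomial in the input size whether there are $x^1,\dots,x^n\in\mathbb Z^t$ with $\sum_aDx^a=\theta$, $\sum_jx^a_j=1$, and $0\le x^a\le u^a$, for given $\theta$ and $u^a$. Let $k\le m+1$, and let the columns of $D$ be all vectors in $\{0,1,2\}^k$. Then, in time $2^{O(m^2\log m)}\poly(n)$, we can decide whether the agents can each choose a vector from a given menu so that the sum is $\theta$. By closing the menus downwards, we can also ask for a sum of at least $\theta$. For each of our problems we try all sets of $\lambda$ proposals, and impose demands on the untied proposals in the set.

For EAP, let $c^+(a)$ be the score of $a$ after education. The menu of $a$ is $\{(c(a),1),(c^+(a),0)\}$. The demands are $\lfloor n/2\rfloor+1$ on the proposals and $n-\kappa$ on the last coordinate. For DAP, the menu is $\{(2c(a),1),(1^m,0)\}$, and the demands are $n+1$ and $n-\kappa$.

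For CLD, an agent of dimension one either keeps her vote or delegates to a fully certain agent. The resulting scores differ in at most one coordinate, so one of her choices is best for all proposals, and we fix it. Agents of dimension two receive no delegations. Each of them therefore chooses independently from a known menu of scores.
\end{proof}

The hardness results of~\cite{source} hold in their one-dimensional setting. There, an agent's belief is described by three intervals of proposals, so only $O(m^6)$ types occur. Our lower bounds do not extend to that setting.

\begin{proposition}
If at most $\tau$ types occur, then {\sc CLD} can be solved in time $2^{O(m\tau+m^2)}\poly(n)$. In particular, time $2^{\poly(m)}\poly(n)$ suffices in the one-dimensional setting.
\end{proposition}

\begin{proof}
We may assume $\tau\le3^m$. In the proof of Theorem~\ref{thm:contacts}, let the hub of a leaf be her type. At most $\tau$ scores occur, so $2\tau$ contacts suffice. Run the algorithm of Theorem~\ref{thm:alg} with $K=2m\tau$, with $|Z|\le6\tau$, and with one ILP variable for each score that occurs.
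\end{proof}

\section{Outlook}

Under ETH, the optimal dependence of CLD on the number of issues lies between $2^{m2^m}$ and $2^{m^22^m}$, up to constant factors in the exponents, and the doubly exponential behavior begins at three uncertain issues per agent.

We leave the following questions open:
(1) closing the remaining factor $m$ in the exponent, which by Theorem~\ref{thm:contacts} cannot be done by reducing the number of contacts;
(2) finding the optimal exponent in the one-dimensional setting;
(3) deciding whether the problem stays doubly exponential if we only ask to find delegations when some delegation graph wins every issue by a constant fraction of the votes.

\end{document}
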